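# Stick-Breaking Beta Processes and a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the stick-breaking construction of Paisley et al. (2010) produces a beta process, which is the main theorem of Paisley, Blei and Jordan (2012). Two consecutive pieces of a stick have a symmetric joint density once it is weighted by the length left after the first of them. This makes the series for the Lévy measure telescope, and no integral has to be evaluated. The same argument gives the truncation error, and it covers infinite base measures, varying concentration and a discount parameter.

## 1 Introduction

The beta process (Hjort, 1990) supplies the feature probabilities in many Bayesian nonparametric models. It is the mixing measure of the Indian buffet process (Griffiths and Ghahramani, 2006; Thibaux and Jordan, 2007). Paisley et al. (2010) showed how to generate it by breaking sticks, in the spirit of Sethuraman's (1994) construction of the Dirichlet process. Campbell et al. (2019) survey this and related representations.

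Three proofs of the construction are known to us. The original one takes a limit of finite arrays. Paisley, Blei and Jordan (2012) compute the mean measure of the associated Poisson process. They pass to gamma variables, write the density of each weight as an integral, sum a power series under the integral sign, and evaluate the result, treating the first round separately. Both arguments are developed further by Paisley and Jordan (2016). Broderick et al. (2012) avoid this calculation by quoting the theorem that stick-breaking weights are in size-biased order. That theorem contains the identity to be proved.

In this paper we obtain the identity by exchanging two neighboring pieces of the stick (Section 3). The only calculation is the product of two densities. We never find the distribution of an individual weight beyond the first, and we assume nothing about size-biased sampling, random partitions or the Dirichlet process. The remainder of the telescoping sum gives the truncation error (Section 4.1), and the proof carries over to more general beta processes (Sections 4.2 and 4.3).

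## 2 The Beta Process

We begin with the definition of the process and then describe the construction. Until Section 4.2, $\alpha>0$ is a constant and $\mu$ is a non-atomic measure on a space $\Omega$, with $\gamma=\mu(\Omega)\in(0,\infty)$.

### 2.1 The Poisson definition

A random counting measure $N$ is a *Poisson process* with mean measure $m$ if, for disjoint measurable sets $A_1,\dots,A_n$, the counts $N(A_k)$ are independent and $\mathrm{Poisson}(m(A_k))$ distributed. A Poisson variable with infinite mean is understood to be infinite almost surely.

A random measure $H$ on $\Omega$ is a *beta process*, written $H\sim\mathrm{BP}(\alpha,\mu)$, if $H(B)=\int_{B\times(0,1)}\pi\,N(d\theta,d\pi)$, where $N$ is a Poisson process on $\Omega\times(0,1)$ with mean measure $\mu\times\lambda$ and

$$
\lambda(d\pi)=\alpha\pi^{-1}(1-\pi)^{\alpha-1}d\pi. \tag{1}
$$

Thus the Lévy measure $\lambda$ is the $\mathrm{Beta}(1,\alpha)$ distribution multiplied by $1/\pi$.

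### 2.2 The stick-breaking construction

Let $V_1,V_2,\dots$ be i.i.d. $\mathrm{Beta}(1,\alpha)$. Start with a stick of length $L_0=1$, and at step $i$ remove the fraction $V_i$ of what is left. The remaining length and the $i$th piece are

$$
L_i=\prod_{l=1}^{i}(1-V_l),\qquad \pi_i=L_{i-1}V_i=L_{i-1}-L_i. \tag{2}
$$

We write $\lambda_i$ for the distribution of $\pi_i$, a probability measure on $(0,1)$.

The construction of Paisley et al. (2010) proceeds in rounds. Every atom has a stick of its own, and an atom in round $i$ is weighted by the $i$th piece of that stick:

$$
H=\sum_{i=1}^{\infty}\sum_{j=1}^{C_i}\pi_{ij}\,\delta_{\theta_{ij}},\qquad
\pi_{ij}=V_{ij}^{(i)}\prod_{l=1}^{i-1}\bigl(1-V_{ij}^{(l)}\bigr). \tag{3}
$$

Here $C_i\sim\mathrm{Poisson}(\gamma)$, $V_{ij}^{(l)}\sim\mathrm{Beta}(1,\alpha)$ and $\theta_{ij}\sim\mu/\gamma$, all independently.

## 3 Stick-breaking by Exchanging Two Pieces

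We first check that the points $(\theta_{ij},\pi_{ij})$ form a Poisson process, and then identify its mean measure. This division into two steps follows Paisley, Blei and Jordan (2012) and Broderick et al. (2012). The simplification is in the second step.

### 3.1 The Poisson property of $H$

The following lemma is standard (Kingman, 1993). We include its proof to keep the argument self-contained.

**Lemma 1 (Poisson rounds)** *Let $m_1,m_2,\dots$ be finite nonzero measures on a space $S$. Independently for each $i$, draw $C_i\sim\mathrm{Poisson}(m_i(S))$ and then $C_i$ i.i.d. points from $m_i/m_i(S)$. The counting measure $N$ of all these points is a Poisson process with mean measure $m=\sum_i m_i$.*

*Proof.* Fix disjoint measurable sets $A_1,\dots,A_n$ and numbers $s_1,\dots,s_n\in(0,1)$. Give a point the factor $s_k$ if it lies in $A_k$, and the factor $1$ if it lies in none of the sets. In round $i$ this factor has mean $t_i=1-\sum_k(1-s_k)m_i(A_k)/m_i(S)$. By independence and bounded convergence, with the convention $s_k^\infty=0$,

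$$
\mathbb{E}\prod_k s_k^{N(A_k)}=\prod_i\mathbb{E}\bigl[t_i^{C_i}\bigr]=\prod_i e^{-m_i(S)(1-t_i)}=\prod_k e^{-(1-s_k)m(A_k)}.
$$

This is the generating function of independent $\mathrm{Poisson}(m(A_k))$ variables. $\square$

### 3.2 Telescoping the mean measure of $H$

For the mean measure we need only the single stick (2).

**Lemma 2 (exchange of neighbors)** *For every $i\ge1$ and every bounded measurable function $g$ on $(0,1)$,*

$$
\mathbb{E}[L_i\,g(\pi_i)]=\mathbb{E}[L_i\,g(\pi_{i+1})].
$$

*Proof.* A piece broken from a stick of length $r$ has density $\alpha(r-x)^{\alpha-1}/r^{\alpha}$ on $(0,r)$. Given $L_{i-1}=r$, the pair $(\pi_i,\pi_{i+1})$ therefore has density

$$
\frac{\alpha(r-x)^{\alpha-1}}{r^{\alpha}}\cdot\frac{\alpha(r-x-y)^{\alpha-1}}{(r-x)^{\alpha}}
=\frac{\alpha^2(r-x-y)^{\alpha-1}}{r^{\alpha}\,(r-x)} \tag{4}
$$

on the triangle $x,y>0$, $x+y<r$. After multiplication by $L_i=r-x$ this is symmetric in $x$ and $y$, so $g(x)$ and $g(y)$ have the same integral against it. Averaging over $r$ gives the lemma. $\square$

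**Theorem 1** *The random measure $H$ in (3) is a beta process with concentration $\alpha$ and base measure $\mu$.*

*Proof.* By Lemma 1 with $m_i=\mu\times\lambda_i$, the points $(\theta_{ij},\pi_{ij})$ form a Poisson process with mean measure $\mu\times\sum_i\lambda_i$. We must show that $\sum_i\lambda_i=\lambda$.

Let $g$ be bounded and measurable. Since $\pi_i=L_{i-1}-L_i$, Lemma 2 gives

$$
\mathbb{E}[\pi_i\,g(\pi_i)]=\mathbb{E}[L_{i-1}\,g(\pi_i)]-\mathbb{E}[L_i\,g(\pi_{i+1})].
$$

The sum over $i$ telescopes:

$$
\sum_{i=1}^{R}\mathbb{E}[\pi_i\,g(\pi_i)]=\mathbb{E}[g(V_1)]-\mathbb{E}[L_R\,g(\pi_{R+1})]. \tag{5}
$$

The last term tends to zero as $R\to\infty$, because $g$ is bounded and $\mathbb{E}L_R=(1-\mathbb{E}V_1)^R\to0$. Hence the measure $\pi\sum_i\lambda_i(d\pi)$ is the distribution of $V_1$, namely $\alpha(1-\pi)^{\alpha-1}d\pi$. Dividing by $\pi$ gives (1). $\square$

**Relation to earlier work.** The limit of (5) says that a size-biased pick from the pieces is distributed as the first piece. This fact is classical (McCloskey, 1965; Perman et al., 1992), and it is the one that Broderick et al. (2012) quote.

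The symmetry in (4) is also known. Pitman (1996) characterizes invariance under size-biased permutation by the symmetry, for every $k$, of the law of $(\pi_1,\dots,\pi_k)$ weighted by $L_1\cdots L_{k-1}$; see also Gnedin et al. (2009, Section 3). Lemma 2 verifies the case $k=2$ of this symmetry for a stick of length $r$. Our contribution is the step (5), which we have not seen elsewhere. It leads from this one case directly to the Lévy measure, without the characterization theorem.

One could also use the elementary derivations of the Chinese restaurant process by Miller (2018) and Lawless and Arbel (2018), whose one-block case gives the moments $\sum_i\mathbb{E}\pi_i^n$. That route requires evaluating beta integrals, summing a series and invoking uniqueness in the moment problem. Equation (5) holds for every bounded $g$ at once and needs none of these steps.

## 4 Some Consequences of the Proof

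The proof also recovers the truncation results and the known extensions of the construction. Nothing in this section is needed for Theorem 1.

### 4.1 The truncation error

Let $X_1,\dots,X_M$ be Bernoulli processes drawn from $H$. That is, given the atoms and their weights, the variables $X_n(\theta_{ij})$ are independent and $\mathrm{Bernoulli}(\pi_{ij})$ distributed. Let $E$ be the event that $X_n(\theta_{ij})=1$ for some $n\le M$ and some atom in a round $i>R$. Paisley, Blei and Jordan (2012, Theorem 3 and Corollary 1) express $\mathbb{P}(E)$ through an integral against the discarded mean measure, and they prove the upper bound below. The remainder in (5) gives both the value of that integral and the bound.

**Corollary 1** *We have $\mathbb{P}(E)=1-e^{-\gamma b_R}$, where*

$$
b_R=\sum_{k=1}^{M}(-1)^{k-1}\binom{M}{k}\Bigl(\frac{\alpha}{\alpha+k}\Bigr)^{R}\prod_{l=1}^{k-1}\frac{l}{\alpha+l}
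\;\le\;M\Bigl(\frac{\alpha}{\alpha+1}\Bigr)^{R}.
$$

*Proof.* Attach to each point $(\theta_{ij},\pi_{ij})$ its vector of $M$ Bernoulli values, and apply Lemma 1 to the rounds $i>R$. The number of these points with a nonzero vector is Poisson with mean $\gamma b_R$, where $b_R=\sum_{i>R}\mathbb{E}[1-(1-\pi_i)^M]$. This gives $\mathbb{P}(E)=1-e^{-\gamma b_R}$.

Now take $g(\pi)=(1-(1-\pi)^M)/\pi$, which lies in $[0,M]$. Subtracting (5) from its limit gives

$$
b_R=\mathbb{E}[L_R\,g(L_RV_{R+1})]\le M\,\mathbb{E}L_R.
$$

To finish, expand $g$ by the binomial theorem. The variables $L_R$ and $V_{R+1}$ are independent, with $\mathbb{E}L_R^k=(\alpha/(\alpha+k))^R$ and $\mathbb{E}V_{R+1}^{k-1}=\prod_{l=1}^{k-1}l/(\alpha+l)$. $\square$

### 4.2 Infinite base measure and varying concentration

Let $\mu$ be $\sigma$-finite and let $\alpha:\Omega\to(0,\infty)$ be measurable. Partition $\Omega$, up to a null set, into countably many sets $\Omega_k$ with $0<\mu(\Omega_k)<\infty$. Following Paisley, Blei and Jordan (2012, Section 4.2), run (3) independently on each $\Omega_k$, using $\mathrm{Beta}(1,\alpha(\theta))$ fractions for the stick of an atom at $\theta$.

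**Corollary 2** *The resulting points form a Poisson process with mean measure $\alpha(\theta)\pi^{-1}(1-\pi)^{\alpha(\theta)-1}d\pi\,\mu(d\theta)$.*

*Proof.* Let $\lambda_i(\theta,\cdot)$ be the distribution of $\pi_i$ when the concentration is $\alpha(\theta)$. It depends measurably on $\theta$, since we may take $V_l=1-U_l^{1/\alpha(\theta)}$ with $U_l$ i.i.d. uniform. Apply Lemma 1 to the countably many measures $\mathbf{1}_{\Omega_k}(\theta)\,\mu(d\theta)\,\lambda_i(\theta,d\pi)$. Their sum is $\mu(d\theta)\sum_i\lambda_i(\theta,d\pi)$, and the proof of Theorem 1 evaluates the inner sum for each fixed $\theta$. $\square$

### 4.3 A discount parameter

Let $\mu$ be finite again, and let $0\le d<1$ and $\alpha>-d$ be constants. In (2) and (3), draw the $l$th fraction of each stick from $\mathrm{Beta}(1-d,\alpha+ld)$, keeping all fractions independent. We recover the three-parameter construction of Broderick et al. (2012, Proposition 1).

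**Corollary 3** *The resulting points form a Poisson process with mean measure*

$$
\frac{\Gamma(1+\alpha)}{\Gamma(1-d)\Gamma(\alpha+d)}\,\pi^{-1-d}(1-\pi)^{\alpha+d-1}d\pi\,\mu(d\theta).
$$

*Proof.* Put $b=\alpha+id$. Up to a factor that depends on neither $x$ nor $y$, the density (4) becomes

$$
x^{-d}(r-x)^{b-1}\cdot\frac{y^{-d}(r-x-y)^{b+d-1}}{(r-x)^{b}}=\frac{(xy)^{-d}(r-x-y)^{b+d-1}}{r-x}.
$$

This is again symmetric after multiplication by $r-x$, so Lemma 2 and (5) hold. Moreover $\mathbb{E}L_R=\prod_{l\le R}(1-\mathbb{E}V_l)\to0$, because the means $\mathbb{E}V_l=(1-d)/(1+\alpha+(l-1)d)$ have a divergent sum. As in Theorem 1, the mean measure is $\mu\times\sum_i\lambda_i$, and $\pi\sum_i\lambda_i(d\pi)$ is the distribution of $V_1$, which is now $\mathrm{Beta}(1-d,\alpha+d)$. $\square$

## 5 Conclusion

We have derived the stick-breaking construction of the beta process from two facts about a single stick. Each piece is the difference of two consecutive remaining lengths, and neighboring pieces can be exchanged after weighting by the length left between the two breaks. Together these make the series for the Lévy measure telescope. The boundary term at the first round identifies the process, and the boundary term at round $R$ measures what a truncation discards.
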